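# Coherent estimation of conditional expected shortfall over an arbitrary function class

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies estimators of the conditional expected shortfall (CES) that are themselves coherent functions of the observed losses. Losses lie in $[0,1]$. At each loss level, the conditional distribution function is a bounded affine transform of a member of a function class $\mathcal F$, which is arbitrary apart from a separability condition. For i.i.d. observations we construct an estimator of the weighted Nadaraya-Watson type. Its integrated squared error, in the worst case over the model and all design distributions, is optimal among coherent estimators up to a constant factor. The factor does not depend on $\mathcal F$, the sample size $n$ or the level $p$, provided $np\ge1$. A geometric dimension of $\mathcal F$ determines this risk up to a logarithm. It follows that a uniformly consistent coherent estimator exists whenever any uniformly consistent estimator does. The price in sample size is at most doubly exponential, and this order is attained. The equivalence of consistency also holds for sequential forecasts without stationarity or mixing, provided the loss distribution depends on the past only through the current covariate.

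Keywords: coherence; conditional expected shortfall; design adaptation; fat-shattering dimension; weighted Nadaraya-Watson estimation.

JEL classification numbers: C13, C14, G32.

## 1 Introduction

The subject of this paper is the estimation of the conditional expected shortfall (CES) by rules that are themselves coherent. The main argument for the expected shortfall (ES) is that it satisfies the axioms of Artzner et al. (1999); see Acerbi and Tasche (2002). Capital is computed from an estimate, however, and an estimator need not inherit the axioms. It may report less risk for larger losses, or penalize diversification. Aichele et al. (2025) formalized this point and gave representations of coherent estimators in a setting without covariates.

With covariates, the usual way to keep the axioms is to put nonnegative weights on past losses and take the ES of the resulting distribution. Such weights go back to Stone (1977). Scaillet (2005) used Nadaraya-Watson weights for the CES. Cai and Wang (2008) and Kato (2012) used the weighted Nadaraya-Watson (WNW) weights of Hall et al. (1999), which are nonnegative and reproduce linear functions. Kato (2012) proved that, at an interior point of a smooth design density and under twice differentiability, the WNW estimator of the CES is asymptotically normal with a bias free of the design density. The WNW weights typically do not exist at a boundary point (Das and Politis, 2017). Olma (2021) handled such points by local linear fitting, which uses negative weights.

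These papers treat a smooth model and a regular design. Two general questions remain. Is reweighting past losses the best way to be coherent? For which models can coherence be combined with accuracy under every design?

The purpose of this paper is to answer both questions for losses in $[0,1]$ and for the model generated by an arbitrary separable class $\mathcal F$. The covariate space carries no metric, the functions may be discontinuous, and the design distribution is unrestricted. For i.i.d. observations with $np\ge1$, we show that one weighted estimator minimizes the worst-case integrated squared error among all coherent estimators, up to a constant factor (Theorem 1). This risk is governed by the largest number of covariate values that $\mathcal F$ can place in convex position with a given margin (Theorem 2).

We then compare coherent estimators with unrestricted ones. Whenever the CES can be estimated uniformly consistently at all, it can be so estimated by reweighting the losses, with weights that depend only on the covariates. The required sample size increases at most doubly exponentially, and an example attains this order (Theorem 3). For time series in which the covariate carries all relevant information about the past, we prove the same equivalence without stationarity or mixing (Theorem 4).

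Several ingredients come from elsewhere. Choosing weights by worst-case bias and variance is due to Sacks and Ylvisaker (1978); see also Donoho (1994). Cai and Low (2004) and Hayakawa and Suzuki (2020) showed that linear estimators can be poor over nonconvex classes. Our lower bounds cover coherent estimators, which are nonlinear. The symmetric leave-one-out construction follows Haussler et al. (1994). Packing covariate values in a metric induced by weights on $\mathcal F$ is the idea behind the spanning trees of Chazelle and Welzl (1989). The fat-shattering dimension is known to characterize unrestricted learnability (Bartlett et al., 1996; Alon et al., 1997). To our knowledge, the corresponding characterizations for coherent estimators are new.

Section 2 defines the estimator, and Section 3 gives its risk. Section 4 compares it with unrestricted estimators. Section 5 treats dependent observations. The proofs are collected in the Appendix.

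## 2 Preliminaries

### 2.1 CES and coherent estimators

Fix a level $p\in(0,1)$. Let $Y\in[0,1]$ be a loss and $X$ a covariate with values in a measurable space $\mathcal X$. Write $S(y|x)=\mathrm P(Y>y|X=x)$. The ES of a distribution, denoted $\mathrm{ES}_p$, is the average of its quantile function over $(1-p,1)$. Hence the CES is

$$m_p(x)=\int_0^1\psi\{S(y|x)\}\,dy,\qquad \psi(u)=\min(1,u/p). \tag{1}$$

An estimator of $m_p(x)$ from observations $(Y_t,X_t)$, $t=1,\dots,n$, is a measurable function $T(Y_1,\dots,Y_n;X_1,\dots,X_n,x)$. We call it *coherent* if, for all fixed values of the covariates, the map $y\mapsto T(y)$ on $\mathbb R^n$ is

- monotone: $T(y)\le T(y')$ if $y\le y'$ coordinatewise;
- cash additive: $T(y+c\mathbf 1)=T(y)+c$ for $c\in\mathbb R$;
- subadditive and positively homogeneous.

A *weighted estimator* is the ES of $\sum_t w_t\delta_{Y_t}$, where the probability vector $w$ depends only on $(X_1,\dots,X_n,x)$. It is coherent because

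$$\mathrm{ES}_p\Big(\sum_t w_t\delta_{y_t}\Big)=\max\Big\{\sum_t a_ty_t:\ 0\le a_t\le w_t/p,\ \sum_ta_t=1\Big\}.$$

The estimator of Kato (2012) has this form, apart from its treatment of the atom at the estimated quantile.

### 2.2 Proposed estimator

Let $\mathcal F$ be a class of functions from $\mathcal X$ to $[0,1]$, and put $N=n+1$. Let $\mathcal W$ be the set of $N\times N$ matrices with nonnegative entries, zero diagonal and unit row sums. For $x_1,\dots,x_N\in\mathcal X$, not necessarily distinct, define

$$\Phi(W)=\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\Big\{\sum_{j=1}^NW_{ij}f(x_j)-f(x_i)\Big\}^2+\frac1{Np}\sum_{i,j}W_{ij}^2 . \tag{2}$$

The function $\Phi$ is continuous and strictly convex, so it has a unique minimizer $\widehat W(x_1,\dots,x_N)$ on $\mathcal W$. The proposed estimator uses its last row:

$$\widehat w_t(x)=\widehat W_{Nt}(X_1,\dots,X_n,x),\qquad \widehat m_p(x)=\mathrm{ES}_p\Big(\sum_{t=1}^n\widehat w_t(x)\delta_{Y_t}\Big).$$

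The WNW method balances linear functions exactly and spreads the weights by empirical likelihood. Criterion (2) penalizes imbalance over $\mathcal F$ and spreads the weights by a quadratic penalty. It also solves all $N$ leave-one-out problems together, although only one row is used. To see why this matters, take the indicators of half-lines and distinct $x_i\in\mathbb R$. Every row has imbalance at least $1/2$ for some $f$. Yet if each row averages a few adjacent points, no single $f$ is badly balanced in many rows.

## 3 Sampling properties

We work under the following conditions.

(A1) The class $\mathcal F$ is nonempty, consists of measurable functions into $[0,1]$, and has a countable subclass that is dense in the topology of pointwise convergence.

(A2) The loss lies in $[0,1]$. For a constant $\Lambda\ge1$ and every $y\in[0,1)$, there are $a_y\in\mathbb R$, $|b_y|\le\Lambda p$ and $f_y\in\mathcal F$ such that
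$$S(y|x)=a_y+b_yf_y(x)\quad\text{for all }x.$$

(A3) The pairs $(Y_t,X_t)$, $t=1,\dots,n+1$, are i.i.d.

Condition (A1) is used only for measurability. Condition (A2) generalizes the usual assumption that the conditional distribution function is smooth in $x$. The factor $p$ is a normalization: it measures the effect of the covariate relative to the tail probability. With $\Lambda=1/p$, the model contains every conditional distribution whose survival functions $S(y|\cdot)$ belong to $\mathcal F$. No density is assumed for $Y$ or $X$.

Let $\mathcal P$ be the set of conditional distributions satisfying (A2). The risk of an estimator $\widetilde m$ is

$$\mathcal R_n(\widetilde m)=\sup_\mu\sup_{P\in\mathcal P}\mathrm E\{\widetilde m(X_{n+1})-m_p(X_{n+1})\}^2,$$

where $\mu$ ranges over all distributions of $X$. Let $R_n$ be the infimum of $\mathcal R_n$ over coherent estimators, and put

$$V_n=\sup_{x_1,\dots,x_N}\ \min_{W\in\mathcal W}\Phi(W).$$

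**Theorem 1.** *Assume (A1)-(A3).*

*(a) For every $n$, $\mathcal R_n(\widehat m_p)\le6\Lambda^2V_n$.*

*(b) If $np\ge1$, every estimator $\widetilde m$ that is monotone, cash additive and convex in the losses satisfies $\mathcal R_n(\widetilde m)\ge V_n/147$.*

*In particular, for $np\ge1$,*
$$V_n/147\le R_n\le\mathcal R_n(\widehat m_p)\le6\Lambda^2V_n .$$

Part (b) does not need positive homogeneity. It covers rules that select variables or bandwidths from the losses, as long as the final estimator satisfies the axioms. The proof, in Appendix A.1, extracts weights from any such rule by randomly deleting losses.

We next express $V_n$ through the geometry of $\mathcal F$. For a finitely supported probability measure $\pi$ on $\mathcal F$, let $\phi_x\in L^2(\pi)$ be the map $f\mapsto f(x)$. Call $\{x_1,\dots,x_s\}$ an *$\varepsilon$-star* if, for some such $\pi$,

$$\mathrm{dist}_{L^2(\pi)}\big(\phi_{x_i},\ \mathrm{conv}\{\phi_{x_j}:j\ne i\}\big)\ge\varepsilon\qquad\text{for all }i.$$

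A single point counts as an $\varepsilon$-star. Let $s(\varepsilon)\in[1,\infty]$ be the supremum of the sizes of $\varepsilon$-stars. This is a quadratic-mean relative of the star number of Hanneke and Yang (2015) and of the convexified packing number of Artstein et al. (2004).

**Theorem 2.** *If $np\ge1$, then for every $\varepsilon\in(0,1]$,*

$$\frac12\min\Big\{\varepsilon^2,\frac{s(\varepsilon)}{np}\Big\}\le V_n\le4\varepsilon^2+\frac{12}{np}\int_\varepsilon^1\frac{s(u)}u\,du. \tag{3}$$

*Consequently, with $\varepsilon_n=\sup\{\varepsilon\in(0,1]:s(\varepsilon)\ge np\,\varepsilon^2\}$,*

$$\varepsilon_n^2/2\le V_n\le4\varepsilon_n^2\{1+3\log(1/\varepsilon_n)\}. \tag{4}$$

*If $s(\varepsilon)\asymp\varepsilon^{-\kappa}$ on $(0,1]$ for some $\kappa>0$, then $V_n\asymp(np)^{-2/(2+\kappa)}$.*

Here $\asymp$ means that the ratio is bounded above and below by positive constants. The logarithm in (4) cannot be removed in general; see Remark 2. The next proposition computes two examples.

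**Proposition 1.** *Assume (A1)-(A3) and $np\ge1$. The constants below depend only on $d$, $\Lambda$ and $A$.*

*(a) Let $\mathcal F$ consist of the functions $[0,1]^d\to[0,1]$ whose gradient is bounded by one and 1-Lipschitz. Then $s(\varepsilon)\asymp\varepsilon^{-d/2}$ and $R_n\asymp(np)^{-4/(d+4)}$.*

*(b) Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let $\mathcal F$ contain the indicators of all open half-spaces. Suppose that any $k$ sets of the form $\{f>u\}$, $f\in\mathcal F$, $u\in[0,1]$, generate at most $Ak^d$ nonempty atoms. Then $s(\varepsilon)\asymp\varepsilon^{-2d}$ and $R_n\asymp(np)^{-1/(d+1)}$.*

Part (a) is the type of smoothness assumed in the WNW literature. Part (b) covers regime switching across an unknown hyperplane, and single-index models with an unknown direction and an unknown monotone link. Its counting condition also holds when the sets $\{f>u\}$ are semialgebraic of bounded complexity (Matoušek, 2002, Section 6.2). The exponent is then unaffected by the number of parameters.

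## 4 Unrestricted estimators

We now compare $\widehat m_p$ with estimators that may violate the axioms. Let $R_n^*$ be the infimum of $\mathcal R_n$ over all estimators.

Points $x_1,\dots,x_k$ are *$\gamma$-shattered* by $\mathcal F$ if there are numbers $r_i$ such that, for every $\sigma\in\{-1,1\}^k$, some $f\in\mathcal F$ satisfies $\sigma_i\{f(x_i)-r_i\}\ge\gamma$ for all $i$. The fat-shattering dimension $\mathrm{fat}(\gamma)$ is the supremum of such $k$.

**Theorem 3.** *Assume (A1)-(A3), with $p$ and $\Lambda$ fixed.*

*(a) The following are equivalent: (i) $R_n^*\to0$; (ii) $R_n\to0$; (iii) $\mathcal R_n(\widehat m_p)\to0$; (iv) $\mathrm{fat}(\gamma)<\infty$ for every $\gamma>0$.*

*(b) There are absolute constants $c,C>0$ with the following property. If $\varepsilon\in(0,1]$ and $R^*_{n_0}<c\varepsilon^2$, then*
$$\mathcal R_n(\widehat m_p)\le30\Lambda^2\varepsilon^2\quad\text{whenever}\quad np\ge\exp\big(C\varepsilon^{-2}2^{8n_0}\big).$$

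*(c) Let $\mathcal X=\{0,1\}^d$ and let $\mathcal F$ consist of the $d$ coordinate functions. Then, for an absolute constant $C$,*
$$R_n^*\le\frac C{p^2}\Big\{\frac{\log(2dn)}n\Big\}^{1/2},\qquad\text{whereas}\qquad R_n\ge\frac1{4704}\quad\text{if }1\le np\le e^{d/8}.$$

Thus coherence never prevents uniform consistency in these models, although it can be very expensive. In part (c), the tail probability at each loss level depends on one unknown indicator among $d$. A sample size of order $\log d$ gives any fixed accuracy without the axioms, while every coherent estimator needs a sample size exponential in $d$. The two exponentials in part (b) are therefore necessary.

## 5 Dependent observations

For a stationary sequence, let $\beta(k)$ be the total variation distance between the joint law of $\{(Y_t,X_t)\}_{t\le0}$ and $\{(Y_t,X_t)\}_{t\ge k}$ and the product of their laws.

**Corollary 1.** *Assume (A1)-(A2) and let the sequence be stationary. If $n'k\le n$ and $\widehat m_p$ is computed from the observations at times $n+1-jk$, $j=1,\dots,n'$, then*
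$$\mathrm E\{\widehat m_p(X_{n+1})-m_p(X_{n+1})\}^2\le6\Lambda^2V_{n'}+n'\beta(k).$$

Indeed, apply the definition of $\beta(k)$ successively $n'$ times, as in Yu (1994). The law of the $n'+1$ pairs involved is then within $n'\beta(k)$ of the product law. The squared error lies in $[0,1]$, so Theorem 1(a) gives the bound. Under geometric $\beta$-mixing, the upper bounds of Proposition 1 thus hold with $n/\log n$ in place of $n$, with constants that also depend on the mixing rate. Note that $\beta$-mixing is stronger than the $\alpha$-mixing of Kato (2012).

We can also drop stationarity and mixing. Replace (A3) by the following condition.

(B1) The conditional distribution of $Y_t$ given $X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t$ is $P(\cdot|X_t)$, for a fixed $P\in\mathcal P$.

The covariates are otherwise arbitrary. They may trend, have breaks or contain lagged losses.

A *forecaster* with horizon $n$ issues $\widetilde m_t$, $t\le n$, as a function of the variables conditioned on in (B1). It is *weighted* if $\widetilde m_1=0$ and, for $t\ge2$, $\widetilde m_t=\mathrm{ES}_p(\sum_{u<t}w_{tu}\delta_{Y_u})$ with probability weights that depend only on $X_1,\dots,X_t$. These forecasts are coherent in the past losses when the covariates are held fixed. A sequence of forecasters, one for each horizon, is *uniformly consistent* if

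$$\sup\frac1n\sum_{t=1}^n\mathrm E\{\widetilde m_t-m_p(X_t)\}^2\to0,$$

where the supremum is over all processes satisfying (B1).

For a finitely supported probability measure $Q$ on $\mathcal X^2$, put $D(f,Q)=\int|f(x)-f(x')|\,dQ(x,x')$. An *$\eta$-ladder of length $k$* consists of $f_1,\dots,f_k\in\mathcal F$ and $Q_1,\dots,Q_k$ such that

$$D(f_j,Q_i)>2\eta\quad(i\le j),\qquad D(f_j,Q_i)\le\eta\quad(i>j).$$

This is a variant of the threshold dimension, whose relation to online learning is discussed by Alon et al. (2019).

**Theorem 4.** *Assume (A1), (A2) and (B1), with $p$ and $\Lambda$ fixed. The following are equivalent:*

*(i) some sequence of forecasters is uniformly consistent;*

*(ii) some sequence of weighted forecasters is uniformly consistent;*

*(iii) for every $\eta>0$, the lengths of $\eta$-ladders are bounded.*

Theorem 4 is qualitative, and we do not determine optimal rates under (B1).

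## A Appendix

Throughout, $\|w\|$ is the Euclidean norm. For weights $w$ used at $x$ with covariates $x_1,\dots,x_n$, we write
$$\Delta(f)=\sum_tw_tf(x_t)-f(x).$$
For $g:\mathcal X\to[0,1]$, let $P_g$ be the conditional distribution under which $Y$ is Bernoulli with mean $pg(x)$. By (1), its CES is $g(x)$. It belongs to $\mathcal P$ when $g=a+bf$ with $f\in\mathcal F$ and $|b|\le1$.

### A.1 Proof of Theorem 1

We need two lemmas. In both, the covariates $x_1,\dots,x_n,x$ are fixed and the losses are independent with distributions $P(\cdot|x_t)$.

**Lemma 1.** *Under (A2), a weighted estimator $T$ with weights $w$ satisfies*
$$\mathrm E\{T-m_p(x)\}^2\le6\Lambda^2\int_0^1\{\Delta(f_y)^2+\|w\|^2/p\}\,dy,$$
*where the bound is obtained separately for each $y$, so that no measurable choice of $f_y$ is needed.*

*Proof.* Fix $y$. Put $\widehat S=\sum_tw_tI(Y_t>y)$ and $\bar S=\mathrm E\widehat S$. By (A2),
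$$|\psi(\bar S)-\psi\{S(y|x)\}|\le\Lambda|\Delta(f_y)|.$$
Also $S(y|x_t)\le\bar S+\Lambda p$ for every $t$, so $\mathrm{var}(\widehat S)\le(\bar S+\Lambda p)\|w\|^2$.

If $\bar S\le2p$, the Lipschitz property of $\psi$ gives
$$\mathrm E\{\psi(\widehat S)-\psi(\bar S)\}^2\le(2+\Lambda)\|w\|^2/p.$$
If $\bar S>2p$, then $|\psi(\widehat S)-\psi(\bar S)|\le I(|\widehat S-\bar S|>\bar S/2)$, and Chebyshev's inequality gives the same bound. Since $\Lambda\ge1$,

$$\mathrm E\big[\psi(\widehat S)-\psi\{S(y|x)\}\big]^2\le6\Lambda^2\{\Delta(f_y)^2+\|w\|^2/p\}. \tag{5}$$

By (1) and Jensen's inequality, $\mathrm E\{T-m_p(x)\}^2$ is at most the integral over $y$ of the left side of (5), which is measurable in $y$. $\square$

The next lemma is the main step. Its weights do not depend on $f$.

**Lemma 2.** *Let $np\ge1$, and let $T:\mathbb R^n\to\mathbb R$ be monotone, cash additive and convex. Put $r_g=\mathrm E_{P_g}\{T-g(x)\}^2$. There is a probability vector $w$ such that, for every $f:\mathcal X\to[0,1]$,*
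$$\Delta(f)^2+\|w\|^2/p\le2r_f+2r_{1-f}+18r_1+32r_{1/2}.$$

*Proof.* Let $A=(A_1,\dots,A_n)$ have i.i.d. Bernoulli$(p)$ entries, and choose a subgradient $a=a(A)$ of $T$ at $A$. Monotonicity gives $a_t\ge0$, and cash additivity gives $\sum_ta_t=1$. Put
$$v_t=a_tA_t,\qquad \zeta=1-\sum_tv_t\ge0,\qquad w_t=\mathrm Ev_t+n^{-1}\mathrm E\zeta .$$
Then $w$ is a probability vector. For $B\in\{0,1\}^n$, let $AB$ be the coordinatewise product. The subgradient inequality reads

$$T(AB)\ge T(A)-\sum_tv_t(1-B_t). \tag{6}$$

We first bound $\Delta(f)$. Take independent $B_t\sim\text{Bernoulli}\{g(x_t)\}$, independent of $A$. Then $AB$ is a sample from $P_g$, and $A$ is a sample from $P_1$. Let $d_g=\mathrm E_{P_g}T-g(x)$. Taking expectations in (6) and using $\mathrm Ev_t\le w_t$, we obtain
$$g(x)+d_g\ge1+d_1-\sum_tw_t\{1-g(x_t)\}.$$
That is, $\Delta(g)\le d_g-d_1$. Apply this to $g=f$ and $g=1-f$. Since $\Delta(1-f)=-\Delta(f)$ and $d_g^2\le r_g$,

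$$\Delta(f)^2\le\{\max(d_f,d_{1-f})-d_1\}^2\le2r_f+2r_{1-f}+2r_1. \tag{7}$$

We next bound $\|w\|$. Let the $B_t$ be fair coins. Put $Z=\sum_tv_t(B_t-1/2)$ and
$$e=T(A)-1,\qquad e'=T(AB)-1/2,\qquad e''=T\{A(\mathbf 1-B)\}-1/2 .$$
Applying (6) to $B$ and to $\mathbf 1-B$ gives
$$\zeta/2+|Z|\le\max(e',e'')-e.$$
Hence $\zeta^2/4+Z^2\le2(e'^2+e''^2+e^2)$. Since $\mathrm EZ^2=\mathrm E\|v\|^2/4$, it follows that
$$\mathrm E\zeta^2+\mathrm E\|v\|^2\le16r_{1/2}+8r_1 .$$
Because $v_t=v_tA_t$, the Cauchy-Schwarz inequality gives $(\mathrm Ev_t)^2\le p\,\mathrm Ev_t^2$. Therefore
$$\frac{\|w\|^2}p\le2\mathrm E\|v\|^2+\frac{2\mathrm E\zeta^2}{np}\le32r_{1/2}+16r_1 .$$
Adding (7) completes the proof. $\square$

*Proof of Theorem 1.* (a) By (A1), $\Phi$ is measurable in the covariates. Its unique minimizer is therefore measurable. Uniqueness also shows that permuting the covariates permutes the rows and columns of $\widehat W$ accordingly. Since $X_1,\dots,X_N$ are exchangeable, the last row has the same expected contribution to (2) as any other row. Thus, for each fixed $f\in\mathcal F$,

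$$\mathrm E\{\Delta(f)^2+\|\widehat w\|^2/p\}\le\mathrm E\,\Phi(\widehat W)\le V_n. \tag{8}$$

Take expectations over the covariates in (5), apply (8) to $f_y$, and integrate over $y$.

(b) Fix $x_1,\dots,x_N$. Let $I_1,\dots,I_N$ be independent and uniform on $\{1,\dots,N\}$, and put $X_t=x_{I_t}$. For each realization of the covariates, let $w$ be the weights that Lemma 2 associates with $\widetilde m$ at $x=X_N$. For $f\in\mathcal F$, all four conditional distributions in that lemma belong to $\mathcal P$. Hence

$$\mathrm E\{\Delta(f)^2+\|w\|^2/p\}\le54\,\mathcal R_n(\widetilde m). \tag{9}$$

Let $E_i$ be the event that $I_N=i$ and $I_t\ne i$ for all $t\le n$. These events are disjoint, and
$$\mathrm P(E_i)=N^{-1}(1-1/N)^{N-1}\ge(eN)^{-1}.$$
Define $W\in\mathcal W$ by
$$W_{ij}=\mathrm E\Big[\sum_{t\le n}w_tI(I_t=j)\,\Big|\,E_i\Big].$$
By Jensen's inequality, the squared imbalance of row $i$ at $f$ is at most $\mathrm E[\Delta(f)^2|E_i]$. For $j\ne i$ we have $\mathrm E[\sum_{t\le n}I(I_t=j)|E_i]=1$. The Cauchy-Schwarz inequality thus gives
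$$W_{ij}^2\le\mathrm E\Big[\sum_{t\le n}w_t^2I(I_t=j)\,\Big|\,E_i\Big],\qquad\text{so}\qquad\sum_jW_{ij}^2\le\mathrm E[\|w\|^2|E_i].$$
Averaging over $i$ and using (9), we get $\Phi(W)\le54e\,\mathcal R_n(\widetilde m)\le147\,\mathcal R_n(\widetilde m)$. The points $x_i$ were arbitrary. $\square$

**Remark 1.** The lower bound remains true for continuous conditional distributions. Replace a Bernoulli loss $Y$ by $(1-\tau)Y+\tau U$, where $U$ is independent and uniform on $[0,1]$. Condition (A2) is preserved. By monotonicity and cash additivity, both the estimator and the CES change by at most $\tau$, and we may let $\tau\to0$. This argument does not keep the conditional densities uniformly bounded.

### A.2 Proof of Theorem 2

Fix $x_1,\dots,x_N$ and a finitely supported $\pi$. Write $\phi_i=\phi_{x_i}$ and define

$$\rho_i^2=\min_w\Big\{\Big\|\phi_i-\sum_{j\ne i}w_j\phi_j\Big\|_{L^2(\pi)}^2+\|w\|^2/p\Big\},$$

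where $w$ ranges over probability vectors on $\{j:j\ne i\}$. Uniform weights show that $\rho_i^2\le1+1/(np)\le2$.

**Lemma 3.** *For $0<t\le\sqrt2$, the number $M(t)$ of indices with $\rho_i\ge t$ is at most $6s(t/2)/(pt^2)$.*

*Proof.* Fix $i$ with $\rho_i\ge t$. Let $w$ attain the minimum and put $u=\phi_i-\sum_jw_j\phi_j$, so that $\|u\|_{L^2(\pi)}\le\rho_i$. The derivative of the criterion in the direction from $w$ to the $j$th unit vector is nonnegative. This gives
$$\langle u,\phi_i-\phi_j\rangle+w_j/p\ge\rho_i^2\qquad(j\ne i).$$
Say that $j$ is *heavy for $i$* if $w_j>p\rho_i^2/2$. At most $2/(pt^2)$ indices are heavy for $i$. If $z$ is a convex combination of points $\phi_j$, $j\ne i$, that are not heavy for $i$, then
$$\rho_i\|\phi_i-z\|_{L^2(\pi)}\ge\langle u,\phi_i-z\rangle\ge\rho_i^2/2.$$
Hence $z$ is at distance at least $t/2$ from $\phi_i$.

Form a graph on the $M(t)$ indices by joining two of them when one is heavy for the other. Its average degree is at most $4/(pt^2)$. By Turán's theorem it has an independent set of size at least $M(t)/\{1+4/(pt^2)\}$. By the previous paragraph, the corresponding points form a $t/2$-star. The claim follows because $1\le2/(pt^2)$. $\square$

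*Proof of Theorem 2.* The supremum over $f$ in (2) equals the supremum of its $\pi$-averages over finitely supported $\pi$. The resulting function is affine in $\pi$, and is convex and continuous on the compact convex set $\mathcal W$. The minimax theorem (Fan, 1953) allows us to minimize first, which we can do row by row. Thus

$$\min_{W\in\mathcal W}\Phi(W)=\sup_\pi\frac1N\sum_i\rho_i^2. \tag{10}$$

Now $N^{-1}\sum_i\rho_i^2=\int_0^{\sqrt2}2t\{M(t)/N\}\,dt$. Use $M(t)\le N$ for $t\le2\varepsilon$ and Lemma 3 for larger $t$. This proves the upper bound in (3).

For the lower bound, take an $\varepsilon$-star of size $s'=\min\{s(\varepsilon),N\}$, together with its measure $\pi$. Distribute $x_1,\dots,x_N$ as evenly as possible over its points. Each $x_i$ then has at most $n/s'$ other copies. If row $i$ gives total weight $\theta$ to these copies, its criterion is at least
$$(1-\theta)^2\varepsilon^2+\theta^2\frac{s'}{np}\ge\frac12\min\Big\{\varepsilon^2,\frac{s'}{np}\Big\}.$$
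If $s'=N$, the minimum equals $\varepsilon^2$. By (10), the lower bound in (3) follows in either case.

The lower bound in (4) follows by letting $\varepsilon$ approach $\varepsilon_n$ within the set that defines it. If $\varepsilon_n<\varepsilon\le1$, then $s(u)\le s(\varepsilon)<np\,\varepsilon^2$ for $u\ge\varepsilon$. Substituting in (3) and letting $\varepsilon\downarrow\varepsilon_n$ gives the upper bound in (4). If $\varepsilon_n=1$, use $V_n\le2$. For the last assertion, take $\varepsilon=(np)^{-1/(2+\kappa)}$ in (3). $\square$

**Remark 2.** Let $\mathcal F$ consist of the identity function on $[0,1]$. Then $s(\varepsilon)\le2$, so $\varepsilon_n^2\asymp1/(np)$. Take $x_i=i/N$. If row $i$ gives weight at most $1/4$ to the points in $[0,2x_i]$, its imbalance is at least $x_i/2$. Otherwise $\sum_jW_{ij}^2\ge1/(32i)$. For $i\ge N(Np)^{-1/3}$, the criterion of row $i$ is therefore at least $1/(32ip)$. Summing and using (3) shows that $V_n\asymp\log(np)/(np)$ as $np\to\infty$.

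### A.3 Proof of Proposition 1

By Theorems 1 and 2, it suffices to evaluate $s(\varepsilon)$.

(a) For $f\in\mathcal F$ and probability weights $w$, Taylor's formula gives
$$\Big|\sum_jw_jf(x_j)-f(x_i)\Big|\le\max_{|u|\le1}\sum_jw_j\{u^\top(x_j-x_i)+|x_j-x_i|^2\}.$$
Take an $\varepsilon$-star with at least two points. The right side is at least $\varepsilon$ for every $w$ supported on $\{j\ne i\}$. By the minimax theorem, there is $u_i$ with $|u_i|\le1$ such that
$$u_i^\top(x_j-x_i)+|x_j-x_i|^2\ge\varepsilon\qquad(j\ne i).$$
Put $a=x_j-x_i$ and $b=2a-(u_j-u_i)$. Adding the inequalities for $(i,j)$ and $(j,i)$ gives $a^\top b\ge2\varepsilon$. Hence $|a+b|^2\ge8\varepsilon$. The points $3x_i-u_i$ are thus $(8\varepsilon)^{1/2}$-separated and lie in a bounded set, so $s(\varepsilon)\le C\varepsilon^{-d/2}$. Displacing points along their supporting directions is a device from polytope approximation (Dudley, 1974).

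Conversely, take a grid $\{x_i\}$ of spacing $h$. Let $\chi$ be a smooth function supported in the ball of radius $1/2$, with $\chi(0)=1$. Let $\pi$ be the law of
$$f(x)=1/2+ch^2\sum_i\sigma_i\chi\{(x-x_i)/h\},$$
where the $\sigma_i$ are independent random signs and $c>0$ is small enough that $f\in\mathcal F$. By orthogonality of the signs, the grid is a $ch^2$-star. It has at least a constant multiple of $h^{-d}$ points.

(b) We use the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14). If a family of sets has at most $Ak^d$ traces on any $k$ points, with $d>1$, then a subfamily whose pairwise symmetric differences have probability at least $\delta$ has at most $C(A,d)\delta^{-d}$ members.

Apply it to the sets $H_x=\{(f,u):f(x)>u\}$, under the product of $\pi$ and the uniform distribution on $[0,1]$. For two points of an $\varepsilon$-star, the symmetric difference has probability
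$$\int|f(x_i)-f(x_j)|\,d\pi\ge\|\phi_{x_i}-\phi_{x_j}\|_{L^2(\pi)}^2\ge\varepsilon^2.$$
Hence $s(\varepsilon)\le C\varepsilon^{-2d}$.

Conversely, take an $h$-separated subset of the unit ball with at least $ch^{-d}$ points. Let $f(x)=I(\theta^\top x>b)$, where $\theta$ and $b$ are independent and uniform on the unit sphere and on $[-1,1]$. Only finitely many patterns occur on the subset, so the law of $f$ can be replaced by a finitely supported $\pi$. On the subset, $\|\phi_x-\phi_{x'}\|_{L^2(\pi)}^2=c_d|x-x'|$.

Fix a point $x$ of the subset, and let $Z,Z'$ be i.i.d. with any distribution on the other points. Then
$$\|\mathrm E\phi_Z-\phi_x\|_{L^2(\pi)}^2=\frac{c_d}2\,\mathrm E\big[|Z-x|+|Z'-x|-|Z-Z'|\big].$$
Let $U,U'$ be the unit vectors in the directions of $Z-x$ and $Z'-x$. By the triangle inequality, the bracket is at least $h(2-|U-U'|)$. Also $\mathrm E|U-U'|\le(2-2|\mathrm EU|^2)^{1/2}\le\sqrt2$. The subset is therefore a $c'h^{1/2}$-star. $\square$

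### A.4 Proof of Theorem 3

**Lemma 4.** *If $\mathrm{fat}(\gamma)\ge8(n+1)$, then $R_n^*\ge\gamma^2/8$.*

*Proof.* Let $\mu$ be uniform on $k=8(n+1)$ shattered points. Draw $\sigma$ uniformly from $\{-1,1\}^k$, let $f_\sigma$ realize it, and generate the losses from $P_{f_\sigma}$. Let $\widehat\sigma_i$ be the sign of $\widetilde m(x_i)-r_i$, with ties counted as positive.

Given $X_1,\dots,X_n$, which are independent of $\sigma$, the vector $\widehat\sigma$ has at most $2^n$ possible values. By Hoeffding's inequality, the probability that one of them is within Hamming distance $k/4$ of $\sigma$ is at most $2^ne^{-k/8}<1/2$. Each wrong sign entails an error of at least $\gamma$. The average risk is therefore at least $\gamma^2/8$. $\square$

**Lemma 5.** *There are absolute constants $c_0,C_0>0$ such that $\log s(\varepsilon)\le C_0\varepsilon^{-2}2^{\mathrm{fat}(c_0\varepsilon)}$ for $\varepsilon\in(0,1]$.*

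*Proof.* Let $\mathrm{fat}^*$ be the fat-shattering dimension of $\{\phi_x:x\in\mathcal X\}$, regarded as a class of functions on $\mathcal F$. By Theorem 1 of Mendelson and Vershynin (2003), there are absolute constants $K,c>0$ such that, for every probability measure $\pi$, an $\varepsilon$-separated subset of this class in $L^2(\pi)$ has at most $(2/\varepsilon)^{K\,\mathrm{fat}^*(c\varepsilon)}$ elements. This bounds $s(\varepsilon)$, since stars are separated.

We bound $\mathrm{fat}^*$ by the argument of Assouad (1983). Suppose that $\lceil1/\gamma\rceil2^k$ functions are $\gamma$-shattered by the $\phi_x$. Their reference levels lie in $[0,1]$, so $2^k$ of them have levels within $\gamma/2$ of a common number $r$. Label these functions $f_\sigma$, $\sigma\in\{-1,1\}^k$. For each $i\le k$, shattering provides a point $x_i$ with $\sigma_i\{f_\sigma(x_i)-r\}\ge\gamma/2$ for all $\sigma$. Thus $\mathrm{fat}(\gamma/2)\ge k$. It follows that
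$$\mathrm{fat}^*(\gamma)\le\lceil1/\gamma\rceil2^{\mathrm{fat}(\gamma/2)+1}.$$
Combine the two bounds and use $\log(2/\varepsilon)\le2/\varepsilon$. $\square$

*Proof of Theorem 3.* (a) Clearly (iii) implies (ii), and (ii) implies (i). By Lemma 4, (i) implies (iv). Under (iv), Lemma 5 shows that every $s(\varepsilon)$ is finite. By (3),

$$V_n\le4\varepsilon^2+\frac{12s(\varepsilon)\log(1/\varepsilon)}{np}, \tag{11}$$

so $V_n\to0$. Theorem 1(a) then gives (iii).

(b) Take $c=c_0^2/8$. Lemma 4 gives $\mathrm{fat}(c_0\varepsilon)<8(n_0+1)$. By Lemma 5 and (11), $V_n\le5\varepsilon^2$ in the stated range if $C$ is large enough. Apply Theorem 1(a).

(c) By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. A maximal set with pairwise Hamming distances at least $d/4$ therefore has at least $e^{d/8}$ points. Let $\pi$ be uniform on $\mathcal F$ and put $v_i=\phi_{x_i}-1/2$. Then $\|v_i\|_{L^2(\pi)}=1/2$ and $\langle v_i,v_i-v_j\rangle\ge1/8$ for $j\ne i$. Hence the set is a $1/4$-star. Theorems 1 and 2 give $R_n\ge1/(147\cdot32)=1/4704$ in the stated range.

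For the upper bound, each $S(y|\cdot)$ has the form $a(1-x^{(k)})+a'x^{(k)}$ with $a,a'\in[0,1]$ and $k\le d$. Fit $I(Y_t>y)$ by least squares over these functions, with $a,a'$ restricted to multiples of $1/n$ and a fixed rule for ties. There are at most $d(n+1)^2$ candidates, and one of them is uniformly within $1/n$ of $S(y|\cdot)$. Hoeffding's inequality and a union bound show that the fit $\widetilde S$ satisfies
$$\mathrm E\int\{\widetilde S(y|x)-S(y|x)\}^2\mu(dx)\le n^{-2}+C\{\log(2dn)/n\}^{1/2}.$$
Substitute $\widetilde S$ in (1) and use the Lipschitz constant $1/p$ of $\psi$. $\square$

### A.5 Proof of Theorem 4

Clearly (ii) implies (i).

*Proof that (iii) implies (ii).* Fix $\eta>0$ and let $k$ bound the lengths of $\eta$-ladders. Fix an integer $L\le n$. Divide $\{1,\dots,n\}$ into $L$ nonempty consecutive blocks, each of length at most $2n/L$.

The forecaster keeps a list of at most $2^L$ functions in $\mathcal F$, which is initially empty. At the start of each block, it partitions $\mathcal X$ by the values of $\lfloor f/\eta\rfloor$ for all listed $f$. There are at most $M=(1+1/\eta)^{2^L}$ cells. Let $C_t$ be the set of earlier times in the current block at which the covariate fell in the same cell as $X_t$. The forecaster uses uniform weights on $C_t$. If $C_t$ is empty and $t\ge2$, it uses uniform weights on the whole past.

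After block $b$, let $Q_b$ be the distribution of $(X_t,X_u)$ when $t$ is uniform on the block and $u$ is uniform on $C_t$, with $u=t$ if $C_t$ is empty. Every $f$ that was listed during the block satisfies $D(f,Q_b)\le\eta$.

The list is then enlarged as follows. Consider each $A\subset\{1,\dots,b\}$ that contains $b$. If some $f\in\mathcal F$ satisfies $D(f,Q_a)>2\eta$ for all $a\in A$, add one such function $f_A$. The inequalities are strict and involve finitely many points. We can therefore choose the first such function in the countable dense subclass of (A1), which makes the rule measurable. The list depends only on past covariates.

Suppose that some $f\in\mathcal F$ satisfies $D(f,Q_b)>2\eta$ in blocks $b_1<\dots<b_l$. Then the functions $f_{\{b_1,\dots,b_j\}}$, $j\le l$, were all added. Together with $Q_{b_1},\dots,Q_{b_l}$ they form an $\eta$-ladder, so $l\le k$. Hence, for every covariate sequence and every $f\in\mathcal F$,

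$$\frac1n\sum_{t:\,C_t\ne\emptyset}\frac1{|C_t|}\sum_{u\in C_t}|f(X_u)-f(X_t)|\le2\eta+\frac{2k}L. \tag{12}$$

It remains to bound the noise. Fix $y$ and put $\xi_u=I(Y_u>y)-S(y|X_u)$. Number the cells at the start of each block, and fix a block, a cell number and an integer $j\ge1$. Whether $u$ is among the first $j$ visits to that cell in that block is determined by $X_1,\dots,X_u$. By (B1), the sum of $\xi_u$ over these visits is a martingale transform with second moment at most $j/4$. Different times $t$ correspond to different triples (block, cell, $|C_t|$). Therefore

$$\mathrm E\sum_{t:\,C_t\ne\emptyset}\Big|\frac1{|C_t|}\sum_{u\in C_t}\xi_u\Big|\le LM\sum_{j=1}^n\frac1{2\sqrt j}\le LM\sqrt n. \tag{13}$$

There are at most $LM$ times with empty $C_t$, and every forecast error is at most one in absolute value. By (1), (A2), (12) and (13),
$$\frac1n\sum_t\mathrm E\{\widetilde m_t-m_p(X_t)\}^2\le\Lambda\Big(2\eta+\frac{2k}L\Big)+\frac{LM}{p\sqrt n}+\frac{LM}n .$$
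This bound does not depend on the process. It can be made arbitrarily small by choosing first $\eta$, then $L$, and then $n$. Letting $\eta$ and $L$ vary sufficiently slowly with $n$ proves (ii).

*Proof that (i) implies (iii).* Suppose that $\eta$-ladders of every length exist for some $\eta>0$. Necessarily $\eta<1/2$. Fix $n\ge2$ and a forecaster. Put $r=\lfloor n/2\rfloor$ and $\gamma=\eta/16$, and take a ladder of length $2^r$.

Draw $J$ uniformly from $\{1,\dots,2^r\}$ and locate it by bisection. At stage $l\le r$, let $i_l$ be the first index in the upper half of the current interval. Put $\sigma_l=1$ if $J\ge i_l$ and $\sigma_l=-1$ otherwise. The $\sigma_l$ are independent random signs, and $i_l$ depends only on $\sigma_1,\dots,\sigma_{l-1}$.

Given $J$, draw the pairs $(X_{2l-1},X_{2l})$ independently from $Q_{i_l}$. If $n$ is odd, put $X_n=X_{n-1}$. Generate conditionally independent losses from $P_g$ with $g=1/2+\gamma f_J$. For each value of $J$, this process satisfies (B1).

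Let $\widehat f_t$ be $(\widetilde m_t-1/2)/\gamma$ truncated to $[0,1]$, and put
$$G_l=|f_J(X_{2l-1})-f_J(X_{2l})|,\qquad\widehat G_l=|\widehat f_{2l-1}-\widehat f_{2l}|.$$
The ladder inequalities give

$$\mathrm E\sum_l\sigma_lG_l\ge r\eta/2. \tag{14}$$

Let $\mathrm P_0$ be the law under which $J$ and the covariates are unchanged, but the losses are i.i.d. Bernoulli$(p/2)$ and independent of them. Under $\mathrm P_0$, the sign $\sigma_l$ is independent of the earlier signs, $X_1,\dots,X_{2l}$ and the losses, taken jointly. Since $0\le\widehat G_l\le1$,
$$\mathrm E_0\exp\Big(\lambda\sum_l\sigma_l\widehat G_l\Big)\le e^{\lambda^2r/2}\qquad(\lambda>0).$$
For $J$ and the first $2r$ observations, the Kullback-Leibler divergence of the actual law from $\mathrm P_0$ is at most
$$\frac{2r(p\gamma)^2}{(p/2)(1-p/2)}\le8r\gamma^2.$$
The variational inequality for relative entropy, with $\lambda=4\gamma$, now gives

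$$\mathrm E\sum_l\sigma_l\widehat G_l\le\frac{8r\gamma^2}\lambda+\frac{\lambda r}2=4r\gamma=\frac{r\eta}4. \tag{15}$$

By (14) and (15),
$$\frac1\gamma\sum_t\mathrm E|\widetilde m_t-m_p(X_t)|\ge\sum_{t\le2r}\mathrm E|\widehat f_t-f_J(X_t)|\ge\sum_l\mathrm E|G_l-\widehat G_l|\ge\frac{r\eta}4 .$$
Since $r/n\ge1/3$, Jensen's inequality shows that the average squared error is at least $(\eta^2/192)^2$ for some value of $J$. This holds for every $n\ge2$ and every forecaster, so (i) fails. $\square$
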